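# Tight Limits on Training Norm-Bounded Features for Neural Conditional Mean Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Neural Conditional Mean Embedding (RNCME) describes a learnware through a ridge regression on $d$ trained features, which replace an infinite-dimensional kernel. Its error bound takes the features as given, and so leaves open how much training can achieve. In this work, we answer this question for the training objective, in the worst case over datasets. We assume that output embeddings have norm at most one, that features range freely over the unit ball, and that the ridge parameter is $\lambda\le1$.

We construct classification datasets with bad local minima and prove that no dataset has worse ones, up to a constant factor. The worst excess loss is not monotone in $d$. It has order $1/d$ until $d=\lambda^{-1/3}$, **rises** as $\sqrt{d\lambda}$ to a constant at $d=1/\lambda$, and then falls as $(d\lambda)^{-2}$. We also show that, as $\lambda\to0$, the worst gap between the best $d$ features and the best unit-bounded kernel is $(1+o(1))\big(1-\sqrt{d\lambda/(1+d\lambda)}\big)^2$.

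## 1. Introduction

A learnware is a trained model together with a specification of what it does (Zhou, 2016). Mao & Li (2026) build the specification from a Conditional Mean Embedding (CME). To avoid inverting a large Gram matrix, they replace the input kernel by $d$ bounded neural features, trained on the ridge objective of the CME. They argue that training makes up for the lost dimensions. In one synthetic experiment, it closes about 89% of the gap to a Gaussian kernel.

Their Theorem 3.4 covers sampling and compression, but not training. A guarantee for training must control two further losses. Training may stop at a local minimum, and even the global minimum has only $d$ dimensions.

The first loss is easy to overlook. Without the ridge and the norm bound, the problem is principal component analysis, which has no bad local minima (Baldi & Hornik, 1989). With both present, the situation changes. Consider a task with $d/2$ pairs of rare, almost cleanly labeled inputs, and $d/2$ frequent inputs whose labels are nearly pure noise. A good feature map separates all the rare inputs. A bad one merges each pair and spends half of its dimensions on the noise. For suitable frequencies, no small change improves the bad map.

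In this work, we determine both losses, under the assumptions stated in the abstract and formalized in Section 2. Our contributions are:

- We construct bad local minima and prove matching upper bounds for every $d$ and every $\lambda\le1$. A constant excess loss occurs at $d\approx1/\lambda$, however large this dimension is.
- We find the worst-case price of finite dimension, including its leading constant as $\lambda\to0$. For large $d\lambda$ it has order $(d\lambda)^{-2}$, improving on the order $1/(d\lambda)$ given by the usual random-feature and Nyström arguments.
- We show that the guarantees for local minima fail when the ball is replaced by the cube of saturated sigmoid outputs. Our technique also gives a $1/d^2$ additive bound for low-rank semidefinite programs with positive semidefinite cost.

Section 2 fixes the setting, Section 3 states the main results, and Section 4 treats two neighboring problems. Sections 5 and 6 discuss earlier work and conclude. Complete proofs are in the appendices.

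## 2. Preliminaries

### 2.1. Notations

A dataset is a finite list of pairs $(x_i,y_i)_{i\le n}$, in which inputs may repeat, and $\mathbb E$ denotes its empirical mean. The output kernel has feature map $\psi:\mathcal Y\to\mathcal G$, and $\mu(x)=\mathbb E[\psi(Y)\mid X=x]$. For the *delta kernel*, distinct labels have orthonormal embeddings. All spaces may be taken finite-dimensional on a given dataset. Operator norms are Hilbert–Schmidt, and $b_1,\dots,b_d$ is the standard basis of $\mathbb R^d$. We write

$$a=d\lambda,\qquad s=\sqrt{\frac a{1+a}},\qquad c_*=\sqrt{\lambda(\lambda+1/d)}-\lambda .$$

Direct calculation gives

$$\frac{c_*}{c_*+\lambda}=1-s,\qquad dc_*=\frac s{1+s},\qquad c_*\le\sqrt{\lambda/d}.\tag{1}$$

### 2.2. The Training Objective

Up to an additive constant, the ridge objective of the CME (Grünewälder et al., 2012) is

$$\mathcal R(U,\phi)=\mathbb E\|\mu-U\phi\|^2+\lambda\|U\|^2 .$$

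Put $C=\mathbb E[\phi\phi^{\mathrm T}]$ and $M=\mathbb E[\mu\phi^{\mathrm T}]$. The *gain* of $\phi$ is

$$J(\phi)=\mathbb E\|\mu\|^2-\min_U\mathcal R(U,\phi)=\operatorname{tr}\big(M(C+\lambda I)^{-1}M^{\mathrm T}\big).$$

The training loss in Equation (4) of Mao & Li (2026) equals $-nJ(\phi)$. The minimizing $U$ depends continuously on $\phi$. Hence $\phi$ is a local minimum of this loss exactly when $(U,\phi)$ is a local minimum of $\mathcal R$.

**Assumption 2.1.** The output embeddings satisfy $\|\psi(y)\|\le1$. The admissible feature maps are all maps from the inputs to the closed unit ball.

The general bounds $B_X,B_Y$ of Mao & Li reduce to this case: replace $\lambda$ by $\lambda/B_X^2$ and multiply all gaps by $B_Y^2$. Allowing every bounded map models a fully expressive network.

### 2.3. Two Gaps

Let $J_d$ be the largest gain in dimension $d$. Let $J_\infty=\sup_dJ_d$, the best gain of any input kernel with $k(x,x)\le1$. Define

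$$\Gamma(d,\lambda)=\sup\big(J_d-J(\phi)\big),\qquad \Delta(d,\lambda)=\sup\big(J_\infty-J_d\big).$$

Both suprema range over datasets and output kernels satisfying Assumption 2.1. The first also ranges over local minima $\phi$ in dimension $d$. Both gaps lie in $[0,1]$, and both concern the full-batch objective at a common $\lambda$.

## 3. Limits of the Neural Feature Map

### 3.1. Constructing Local Minima

Suppose that the inputs form $d$ groups with probabilities $c_1,\dots,c_d>0$. Group $j$ is either a single input with $\mu=p_j$, or a pair of equally likely inputs with $\mu(x_j^\pm)=p_j\pm q_j$. Assume that all vectors $p_j,q_j$ are nonzero and mutually orthogonal. Put

$$t_j=\frac{c_j}{c_j+\lambda},\qquad u_j=t_j^2\|p_j\|^2,\qquad \Lambda_j=t_j(1-t_j)\|p_j\|^2 .$$

The map $\phi^0$ that sends group $j$ to $b_j$ has gain $\sum_jc_jt_j\|p_j\|^2$. It ignores every $q_j$.

**Proposition 3.1.** *The map $\phi^0$ is a local minimum if, for every pair $i$ and every group $j\ne i$,*

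$$c_i\|q_i\|^2<(\lambda+c_j)(\Lambda_i+u_j).\tag{2}$$

The term $c_j\Lambda_i$ explains the example in the introduction. A frequent input can block its coordinate from other uses even when its label carries almost no signal.

### 3.2. The Worst Local Minimum

**Theorem 3.2.** *Under Assumption 2.1, for all $d\ge1$ and $0<\lambda\le1$,*

$$\max\left\{\frac1{d(1+a)^3},\ \frac{s(1-s)^2}{24}\right\}\le\Gamma(d,\lambda)\le\min\left\{\frac1d+6\sqrt a,\ \frac{70}{a^2}\right\}.$$

*The lower bounds hold for classification with the delta kernel. Every local minimum also satisfies $J_\infty-J(\phi)\le70/a^2$.*

The quantity $s(1-s)^2$ has order $\sqrt a$ for $a\le1$ and order $a^{-2}$ for $a\ge1$. The two sides therefore agree up to absolute constants:

| Feature dimension | Order of $\Gamma(d,\lambda)$ |
|---|---|
| $d\le\lambda^{-1/3}$ | $1/d$ |
| $\lambda^{-1/3}\le d\le\lambda^{-1}$ | $\sqrt{d\lambda}$ |
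| $d\ge\lambda^{-1}$ | $(d\lambda)^{-2}$ |

For fixed $d$, the limit of $\Gamma$ as $\lambda\to0$ is exactly $1/d$.

*Proof Sketch.* The lower bounds apply Proposition 3.1. For small $a$, the Lagrange multipliers of the norm constraints have mean at most $a$. Outside a set of probability $\sqrt a$, they are small enough to compare $\phi$ with principal component analysis. For large $a$, perturbing the weaker half of the features shows that the residual is dual feasible up to a relative error $O(1/a)$. We repair it with a spectral filter whose cost is only $O(a^{-2})$. See Appendices A and B.

### 3.3. The Price of Finite Dimension

**Theorem 3.3.** *Under Assumption 2.1, for all $d\ge1$ and $0<\lambda\le1$,*

$$\frac{(1-s)^2}{1+\sqrt{\lambda/d}}\le\Delta(d,\lambda)\le\min\{1,70/a^2\}.$$

*Moreover, $\Delta(d,\lambda)/(1-s)^2\to1$ as $\lambda\to0$, uniformly in $d$.*

*Proof Sketch.* Balanced classification with about $1/c_*$ classes gives the lower bound. For the limit, we group the eigendirections of the competing kernel by eigenvalue. We project each group at random and restore its norm at every input. The loss in each direction is then asymptotically at most the loss in the balanced example. See Appendix C.

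The lower bound applies to every architecture and training procedure that respects the norm bound. For fixed $\varepsilon\in(0,1)$ and $\lambda\to0$, the smallest dimension guaranteeing a gap of at most $\varepsilon$ is

$$d=(1+o(1))\,\frac{(1-\sqrt\varepsilon)^2}{(2\sqrt\varepsilon-\varepsilon)\,\lambda}.$$

For small $\varepsilon$, this is about $1/(2\lambda\sqrt\varepsilon)$. Nyström approximation and spectral truncation can require order $1/(\lambda\varepsilon)$ features (Appendix C.1).

## 4. Two Neighboring Problems

### 4.1. Sigmoid Features

The experiments of Mao & Li (2026) bound the features with a sigmoid, whose closed range is a cube. There, adding dimensions does not improve the worst local minimum.

**Proposition 4.1.** *Let the features range over $[0,1]^d$, with $d\ge2$ and $\lambda>0$, and put $k=\lfloor d/2\rfloor$. For every $\eta\in(0,1)$, there is a dataset with unit-norm outputs and a linear output kernel on which a strict local minimum has gain at most $\eta^2$, while another feature map has gain at least $(1-\eta^2)k/(k+2\lambda)$.*

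This local minimum uses vertices of the cube, which a sigmoid reaches only in the saturated limit.

### 4.2. Low-Rank Semidefinite Programs

As $\lambda\to\infty$, the function $\lambda J$ tends to a positive semidefinite quadratic form in the features. The perturbation used for Theorem 3.2 also applies to this limit.

**Proposition 4.2.** *Let $A\succeq0$ be an $n\times n$ matrix and let $d\ge2$. Every local maximum of $\sum_{i,j}A_{ij}\langle\phi_i,\phi_j\rangle$ over unit vectors in $\mathbb R^d$ is within $n\operatorname{tr}(A)/\lfloor d^2/4\rfloor$ of the maximum over all dimensions.*

Both propositions are proved in Appendix D.

## 5. Related Work

**Conditional Mean Embedding** Training features through a closed-form ridge solution follows Xu et al. (2021). Li et al. (2022) give optimal statistical rates for a fixed kernel, and Broadbent et al. (2025) compress the sample that defines a CME. For a fixed kernel, the usual random-feature argument (Rahimi & Recht, 2008) adds a term of order $\|U\|^2/d=O(1/(d\lambda))$ to the objective. Jacot et al. (2020) describe this effect as an increase of the ridge. We know of no earlier determination of $\Delta$. Our construction combines two known ideas: treating leading directions exactly and randomizing the rest (Benzing et al., 2019; Meyer et al., 2021), and projecting followed by normalizing (Briët et al., 2010).

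**Landscapes with Free Features** Treating features as free variables is standard in the study of neural collapse. Zhou et al. (2022) analyze the squared loss with weight decay, and our balanced example parallels their calculation of global minima. They prove a benign landscape when the dimension exceeds the number of classes. Yaras et al. (2022) obtain a related result for normalized features and cross-entropy in large dimension. Theorem 3.2 covers every dimension and arbitrary conditional distributions.

**Low-Rank Semidefinite Programming** Rank-deficient local minima of suitable factorized convex programs are global (Journée et al., 2010). For linear objectives, O'Carroll et al. (2022) construct spurious minima from signed basis vectors, as we do. The closest quantitative result is that of Mei et al. (2017), whose averaging over tangent perturbations we adapt. They bound the gap by the range of the linear objective divided by $d-1$. Proposition 4.2 is stronger when that range is much larger than $n\operatorname{tr}(A)/d$. Neither work treats the nonlinear ridge objective.

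## 6. Conclusion

For freely chosen features in a ball and $\lambda\le1$, we determined the order of the worst-case guarantee for training RNCME to a local minimum. The guarantee improves, deteriorates, and improves again as the dimension grows. We also found the worst gap to infinite-dimensional kernels, with its leading constant as $\lambda\to0$. Our results do not bound test error or say how often gradient descent reaches a bad minimum. The leading constants of $\Gamma$ in the last two regimes remain open.

# A. The Details of the Constructions

## A.1. The Proof of the Local Minimum Proposition

*Proof.* Write $\phi(x_j^\pm)=\alpha_j\pm\beta_j$, with $\beta_j=0$ and $q_j=0$ for a single input. Below, $j$ ranges over all groups and $i$ over the pairs. We have

$$\mathcal R=\sum_jc_j\big(\|p_j-U\alpha_j\|^2+\|q_j-U\beta_j\|^2\big)+\lambda\|U\|^2,$$

and feasibility means

$$\|\alpha_j\|^2+\|\beta_j\|^2+2|\langle\alpha_j,\beta_j\rangle|\le1 .$$

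Put $r_j=U^{\mathrm T}p_j/\|p_j\|$ and $w_i=U^{\mathrm T}q_i/\|q_i\|$. At the base point, given by $\phi^0$ and its ridge solution, $\alpha_j=b_j$, $r_j=t_j\|p_j\|b_j$, and $w_i=\beta_i=0$.

Expand $\mathcal R$ along the orthogonal directions $p_j,q_i$ and discard nonnegative terms. Adding $c_j\Lambda_j$ times each feasibility inequality gives

$$\mathcal R+\sum_jc_j\Lambda_j\ge\sum_jT_j+\sum_i\Big(c_i\|q_i\|^2+Q_i+2c_i\Lambda_i|\langle\alpha_i,\beta_i\rangle|\Big),\tag{3}$$

where

$$T_j=c_j\big(\|p_j\|-\langle r_j,\alpha_j\rangle\big)^2+\lambda\|r_j\|^2+c_j\Lambda_j\|\alpha_j\|^2,$$

$$Q_i=\lambda\|w_i\|^2+\sum_jc_j\langle w_i,\alpha_j\rangle^2-2c_i\|q_i\|\langle w_i,\beta_i\rangle+c_i\Lambda_i\|\beta_i\|^2+c_i\sum_j\langle r_j,\beta_i\rangle^2 .$$

Equality holds in (3) at the base point.

Let $z=\langle r_j,\alpha_j\rangle$. Since $\sqrt{\lambda c_j\Lambda_j}=c_j(1-t_j)\|p_j\|$, the AM–GM inequality gives

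$$T_j\ge c_j(\|p_j\|-z)^2+2c_j(1-t_j)\|p_j\|z .$$

The right side is minimized at $z=t_j\|p_j\|$, and the base point attains this minimum with equality. So the base point minimizes each $T_j$.

Next, $Q_i$ is a quadratic form in $(w_i,\beta_i)$ whose coefficients are continuous in $(\alpha,r)$. At the base values of $(\alpha,r)$, it equals

$$\sum_j\Big[(\lambda+c_j)w_{ij}^2-2c_i\|q_i\|w_{ij}\beta_{ij}+c_i(\Lambda_i+u_j)\beta_{ij}^2\Big].$$

By (2), every summand with $j\ne i$ is positive definite. The summand $j=i$ becomes so after adding $\kappa\beta_{ii}^2$ for a large fixed $\kappa$. By continuity, $Q_i+\kappa\langle\alpha_i,\beta_i\rangle^2\ge0$ near the base point. Since $\Lambda_i>0$, we also have $2c_i\Lambda_i|\langle\alpha_i,\beta_i\rangle|\ge\kappa\langle\alpha_i,\beta_i\rangle^2$ nearby. Thus the base point locally minimizes the right side of (3), and hence $\mathcal R$. $\square$

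## A.2. The Proof of the Lower Bounds in Theorem 3.2

*Proof.* We use the delta kernel. All probabilities below are rational, so they are realized by finite datasets. Different groups use disjoint labels. In an *$\eta$-pair*, each input receives its own private label with probability $1-\eta$, and a label shared by the pair with probability $\eta$. The sum and difference of the two conditional means are orthogonal.

**First example.** Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $0<c\le c_*$. Take $k$ groups that are $(1/N)$-pairs, each of probability $c$. For them, $\|q\|<\|p\|$, and both squared norms tend to $1/2$ as $N\to\infty$.

Divide the remaining probability equally among $d-k$ single inputs. Each has probability at least $1/d$, because $c\le1/d$. Give each a label uniform over $N$ private classes, so that $\|p_j\|^2=1/N$.

If $j$ is another pair, the right side of (2) is $c\|p\|^2$. If $j$ is a single input, it is at least

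$$(\lambda+1/d)\frac{c\lambda}{(c+\lambda)^2}\|p\|^2\ge c\|p\|^2 .$$

Hence $\phi^0$ is a local minimum. Its gain tends to $kc^2/(2(c+\lambda))$ as $N\to\infty$.

Now give the $2k$ paired inputs distinct basis vectors, and send the other inputs to zero. This gain tends to $kc^2/(c+2\lambda)$. Subtracting, letting $c\uparrow c_*$, and using (1) and $k\ge d/3$, we obtain

$$\Gamma\ge\frac{kc_*^3}{2(c_*+\lambda)(c_*+2\lambda)}\ge\frac{dc_*}{12}(1-s)^2\ge\frac{s(1-s)^2}{24}.$$

**Second example.** Let $d\ge2$. Take one $(1-1/N)$-pair of probability $c<1/(d(1+a))$. Divide the remaining probability equally among $d-1$ single inputs with deterministic labels. Send the two paired inputs to $b_1$ and $-b_1$, and the others to $b_2,\dots,b_d$.

Negating both $\mu$ and $\phi$ at one input leaves $\mathcal R$ unchanged. After doing so at the second paired input, we are in the setting of Proposition 3.1, with $\|p_1\|\to0$ and $1\ge\|q_1\|\to1$. For $j\ge2$ we have $c_j\ge1/d$, so

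$$(\lambda+c_j)u_j=\frac{c_j^2}{c_j+\lambda}\ge\frac1{d(1+a)}>c .$$

Thus (2) holds. In the original dataset, sending both paired inputs to $b_1$ improves the gain by an amount tending to $c^2/(c+\lambda)$. Letting $c\uparrow1/(d(1+a))$ gives

$$\Gamma\ge\frac1{d(1+a)(1+a+a^2)}\ge\frac1{d(1+a)^3}.$$

For $d=1$, use this pair alone, with $c=1$. Condition (2) is empty, and $\Gamma\ge1/(1+a)=1-s^2$. This implies both lower bounds. $\square$

# B. The Upper Bounds for Local Minima

Fix a local minimum $(U,\phi)$. Put $f=U\phi$ and $e=\mu-f$, and let $P$ project onto the range of $U$.

## B.1. Lemmas on the Optimality Conditions

**Lemma B.1.** *There are multipliers $\Lambda(x)\ge0$, vanishing where $\|\phi(x)\|<1$, such that*

$$\mathbb E[e\phi^{\mathrm T}]=\lambda U,\qquad U^{\mathrm T}e(x)=\Lambda(x)\phi(x).\tag{4}$$

*For every $\dot U$, and every $\dot\phi$ with $\dot\phi(x)\perp\phi(x)$ for all $x$,*

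$$2\mathbb E\langle e,\dot U\dot\phi\rangle\le\mathbb E\|\dot U\phi+U\dot\phi\|^2+\lambda\|\dot U\|^2+\mathbb E[\Lambda\|\dot\phi\|^2].\tag{5}$$

*Proof.* The active constraints involve disjoint variables and have nonzero gradients, so their gradients are linearly independent. Under this condition, a local minimum has multipliers for which the Lagrangian is stationary and its Hessian is nonnegative on directions tangent to all active constraints (Nocedal & Wright, 2006, Theorems 12.1 and 12.5). Apply this to $\mathcal R+\mathbb E[\Lambda(\|\phi\|^2-1)]$. $\square$

**Lemma B.2.** *Pointwise, $\|e\|,\|f\|\le1$ and $\Lambda=\langle e,f\rangle\le1/4$. Moreover,*

$$\mathbb E\Lambda=\lambda\|U\|^2\le a,\qquad \mathbb E\|Pe\|^2\le a/4,\qquad J(\phi)=\mathbb E\|f\|^2+\lambda\|U\|^2 .$$

*Proof.* By (4), $\langle e,f\rangle=\Lambda\|\phi\|^2=\Lambda\ge0$. The pointwise bounds follow from $\|e+f\|\le1$.

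Equation (4) also gives $\mathbb E[\Lambda\phi\phi^{\mathrm T}]=\lambda U^{\mathrm T}U$. Taking traces yields $\mathbb E\Lambda=\lambda\|U\|^2$, and expanding $\mathbb E\|e+f\|^2$ yields the formula for $J$. Next,

$$\frac\lambda d\|U\|^4\le\lambda\operatorname{tr}\big((U^{\mathrm T}U)^2\big)=\mathbb E[\Lambda\|f\|^2]\le\lambda\|U\|^2,$$

so $\|U\|^2\le d$. Finally, $\|Pe\|^2=\Lambda^2\phi^{\mathrm T}(U^{\mathrm T}U)^+\phi$, where $+$ denotes the pseudoinverse. Since $\Lambda\le1/4$, its mean is at most $\lambda\operatorname{rank}(U)/4$. $\square$

## B.2. The Proof of the Bound $1/d+6\sqrt a$

*Proof.* We may assume $a\le1$. Put $\theta=\sqrt a$, $\chi=\mathbf 1\{\Lambda\le\theta\}$ and $e_\perp=(I-P)e$. Markov's inequality gives $\mathbb E[1-\chi]\le\theta$. Let $\omega$ be the largest eigenvalue of $S=\mathbb E[\chi e_\perp e_\perp^{\mathrm T}]$. Define

$$H=U^{\mathrm T}U+\theta I,\qquad W=H^{1/2}(C+\lambda I)H^{1/2},$$

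and let $\eta_1\ge\dots\ge\eta_d$ be the eigenvalues of $W$. By Lemma B.2,

$$\operatorname{tr}W=J(\phi)+\theta(\operatorname{tr}C+a)\le J(\phi)+2\theta .$$

We claim that $\sum_j(\omega-\eta_j)_+\le\omega$. This is clear if $\omega=0$. Otherwise, let $g$ be a unit top eigenvector of $S$, so that $Pg=0$. Choose a unit vector $\xi(x)$ whose span contains $H^{-1/2}\phi(x)$. For $z\in\mathbb R^d$, take

$$\dot U=g(H^{1/2}z)^{\mathrm T},\qquad \dot\phi=\chi\langle g,e\rangle H^{-1/2}(I-\xi\xi^{\mathrm T})z .$$

Then $\dot\phi\perp\phi$ and $\dot U\phi\perp U\dot\phi$. Also,

$$\|U\dot\phi\|^2+\Lambda\|\dot\phi\|^2\le\dot\phi^{\mathrm T}H\dot\phi=\chi\langle g,e\rangle^2z^{\mathrm T}(I-\xi\xi^{\mathrm T})z=\langle e,\dot U\dot\phi\rangle .$$

Substituting into (5) gives

$$\omega I-W\preceq\mathbb E[\chi\langle g,e\rangle^2\xi\xi^{\mathrm T}].$$

The right side is positive semidefinite with trace $\omega$, which proves the claim. Consequently,

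$$\sum_{j=1}^d\max(\omega,\eta_j)\le J(\phi)+2\theta+\omega.\tag{6}$$

Since $J(\phi)+\omega\le J(\phi)+\mathbb E\|e\|^2\le1$, inequality (6) also gives $\omega\le(1+2\theta)/d$.

Now put $\mu_0=f+e_\perp=\mu-Pe$. By (4), $\mathbb E[e_\perp f^{\mathrm T}]=0$. Hence

$$\mathbb E[\mu_0\mu_0^{\mathrm T}]=UCU^{\mathrm T}+S+S',\qquad S'\succeq0,\quad\operatorname{tr}S'\le\theta .$$

The $j$-th eigenvalue of $UCU^{\mathrm T}$ is at most $\eta_j$. Indeed, $C^{1/2}U^{\mathrm T}UC^{1/2}\preceq C^{1/2}HC^{1/2}$, and the latter has the eigenvalues of $H^{1/2}CH^{1/2}\preceq W$. The operators $UCU^{\mathrm T}$ and $S$ have orthogonal ranges, so the $j$-th eigenvalue of their sum is at most $\max(\omega,\eta_j)$.

For every orthogonal projection $Q$ of rank at most $d$, inequality (6) and Lemma B.2 now yield

$$\mathbb E\|Q\mu\|^2\le\mathbb E\|Q\mu_0\|^2+2\mathbb E\|Pe\|\le J(\phi)+\omega+4\theta .$$

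A predictor with $d$ features takes values in a subspace of dimension at most $d$. Thus $J_d\le\max_Q\mathbb E\|Q\mu\|^2$, and the bound on $\omega$ completes the proof. $\square$

## B.3. The Proof of the Bound $70/a^2$

For $d=1$ we have $a\le1$, and the bound is trivial. Assume $d\ge2$.

Let $L^2$ be the space of real functions of the input, with inner product $\mathbb E[vv']$. Define $E:L^2\to\mathcal G$ by $Ev=\mathbb E[ve]$, and $\Phi:\mathbb R^d\to L^2$ by $\Phi z=\langle z,\phi\rangle$. Regard $\Lambda$ as a multiplication operator, and put $A=E^*E/\lambda$. By (4),

$$E\Phi=\lambda U,\qquad (A-\Lambda)\Phi=0.\tag{7}$$

**Lemma B.3.** *Let $u=9/a^2$. There is $\epsilon\in(0,1)$ with $\epsilon\le4/a$ such that $A-\Lambda\preceq\epsilon A+uI$.*

*Proof.* Put $k=\lfloor d/2\rfloor+1$. Let $T$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $C$, with projection $P_T$. Since $\operatorname{tr}C\le1$, these eigenvalues sum to at most $k/d$, and each is at most $1/(d-k+1)$. As $\|E\|\le1$, equation (7) gives

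$$\|UP_T\|^2\le\frac1{\lambda^2(d-k+1)}.$$

Let $P_x$ project onto a $(k-1)$-dimensional subspace of $T$ orthogonal to $\phi(x)$. Given $g\in\mathcal G$ and $v\in L^2$, apply (5) to $\dot U=gw^{\mathrm T}$ and $\dot\phi(x)=v(x)P_xw$. Sum over an orthonormal basis $w$ of $T$, using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. This gives

$$2(k-1)\langle g,Ev\rangle\le k(\lambda+2/d)\|g\|^2+(k-1)\langle v,\Lambda v\rangle+2\|UP_T\|^2\|v\|^2 .$$

Choosing $g=\frac{k-1}{k(\lambda+2/d)}Ev$, we obtain

$$\frac{k-1}k\cdot\frac a{a+2}\,A\preceq\Lambda+\frac{2}{\lambda^2(k-1)(d-k+1)}I .$$

Here $(k-1)(d-k+1)=\lfloor d^2/4\rfloor\ge2d^2/9$. Define $1-\epsilon$ to be the coefficient of $A$. Then $\epsilon\le2/d+2/a\le4/a$, because $\lambda\le1$. $\square$

*Proof of the bound.* Let $\Pi$ project onto the range of $\Phi$. The self-adjoint operator $A-\Lambda$ vanishes on this range. For any $h$ in it, applying Lemma B.3 to $v-h$ therefore gives

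$$\langle v,(A-\Lambda)v\rangle\le\frac\epsilon\lambda\|Ev-Eh\|^2+2u\|h\|^2+2u\|v\|^2 .$$

Put $\nu=2u\lambda/\epsilon$ and $Z=\nu(E\Pi E^*+\nu I)^{-1}$. The minimum over $h$ of $\|Ev-Eh\|^2+\nu\|h\|^2$ is $\langle Ev,ZEv\rangle$. Since $0\preceq Z\preceq I$, it follows that

$$E^*(I-\epsilon Z)^2E\preceq E^*(I-\epsilon Z)E\preceq\lambda(\Lambda+2uI).\tag{8}$$

Set $e'=(I-\epsilon Z)e$. Consider any admissible $(U',\phi')$ in any dimension, with associated operator $\Phi'$. By (8) and $\|\phi'\|\le1$,

$$2\mathbb E\langle e',U'\phi'\rangle\le\lambda\|U'\|^2+\lambda^{-1}\|(I-\epsilon Z)E\Phi'\|^2\le\lambda\|U'\|^2+\mathbb E\Lambda+2u .$$

Combine this with $\|y\|^2\ge2\langle e',y\rangle-\|e'\|^2$ for $y=\mu-U'\phi'$. Using $\mu=e+f$ and Lemma B.2, we get

$$\begin{aligned}\mathcal R(U',\phi')&\ge2\mathbb E\langle e',\mu\rangle-\mathbb E\|e'\|^2-\mathbb E\Lambda-2u\\&=\mathcal R(U,\phi)-\epsilon^2\mathbb E\|Ze\|^2-2\epsilon\,\mathbb E\langle Ze,f\rangle-2u .\end{aligned}$$

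The definition of $Z$ gives $\Pi E^*ZE\Pi\preceq\nu I$. By (7),

$$\mathbb E\langle Ze,f\rangle=\lambda^{-1}\operatorname{tr}(\Phi^*E^*ZE\Phi)\le\frac\nu\lambda\operatorname{tr}C\le\frac{2u}\epsilon .$$

Therefore $J_\infty-J(\phi)\le\epsilon^2+6u\le70/a^2$. This completes the proof of Theorem 3.2. $\square$

# C. The Proof of the Finite-Dimension Theorem

For $\beta>\lambda$ and $c\ge0$, define

$$h_\beta(c)=\frac c{c+\lambda}-\frac c\beta .$$

This function is concave and vanishes at zero. Its maximum is $(1-\sqrt{\lambda/\beta})^2$, attained at $c=\sqrt{\lambda\beta}-\lambda$.

## C.1. The Lower Bound

Take $D$ equally likely inputs with orthonormal output embeddings. One-hot features have gain $1/(1+D\lambda)$. For any $d$ features, $M^{\mathrm T}M=C/D$. If $c_j$ are the eigenvalues of $C$, concavity and $\sum_jc_j\le1$ give

$$J(\phi)=\frac1D\sum_{j=1}^d\frac{c_j}{c_j+\lambda}\le\frac d{D(1+a)}.$$

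Thus $\Delta\ge h_{\lambda+1/d}(1/D)$. For $D=\lceil1/c_*\rceil$, we have $c_*/(1+c_*)\le1/D\le c_*$. Concavity then gives $\Delta\ge(1-s)^2/(1+c_*)$, and (1) yields the stated bound.

For the comparison in Section 3.3, take $D=2d$. Nyström approximation and spectral truncation produce a Gram matrix below the original one in the semidefinite order. Applied to the one-hot features, they have $c_j\le1/D$, and so lose at least $1/(2(1+2a))$.

## C.2. A Lemma for the Upper Bound

**Lemma C.1.** *Let $d_0,L,q$ be positive integers with $d_0+Lq\le d$. Then $\Delta(d,\lambda)\le(1-\sqrt{\lambda/\beta})^2$, where*

$$\beta=\Big(1+\frac2q\Big)\Big(\lambda+\frac{1+1/L}{d_0}\Big).$$

*Proof.* Take any admissible $\phi$, in any dimension. Choose coordinates with $C=\operatorname{diag}(c_j)$, and discard those with $c_j=0$. Put $M_j=\mathbb E[\mu\phi_j]$. The definition of $J$ and Bessel's inequality give

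$$J(\phi)=\sum_j\frac{\|M_j\|^2}{c_j+\lambda},\qquad \sum_j\frac{\|M_j\|^2}{c_j}\le1.\tag{9}$$

**The features.** Keep every coordinate with $c_j>1/d_0$. Divide $(0,1/d_0]$ into $L$ equal intervals, and group the remaining coordinates into blocks according to $c_j$. For a block with $D$ coordinates and eigenvalue sum $\tau$, set

$$k=\min\{D,\lfloor d_0\tau\rfloor+q\}.$$

Choose a uniformly random rank-$k$ projection $R$ in this block, independently of the other blocks. Replace the block $z$ of each feature vector by $\tilde z=\|z\|Rz/\|Rz\|$, with $\tilde z=0$ if $z=0$. This is almost surely well defined. The resulting map $\tilde\phi$ satisfies $\|\tilde\phi(x)\|=\|\phi(x)\|$, and takes values in a subspace of dimension at most $d_0\sum_jc_j+Lq\le d$.

**Their moments.** Write $\mathbf E$ for expectation over the projections. Consider a block with $k<D$, and put $p=k/D$. For a unit vector $z$, the variable $X=\|Rz\|^2$ has the $\mathrm{Beta}(k/2,(D-k)/2)$ law. So $\mathbf EX=p$ and $\mathbf EX^2\le p^2(1+2/k)$. By Hölder's inequality, $\gamma=\mathbf E\sqrt X$ satisfies

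$$\gamma^2\ge\frac{p^3}{\mathbf EX^2}\ge\frac p{1+2/q}.\tag{10}$$

For general $z$, invariance under orthogonal maps fixing $z$ gives

$$\mathbf E\tilde z=\gamma z,\qquad \mathbf E[\tilde z\tilde z^{\mathrm T}]=pzz^{\mathrm T}+\frac{1-p}{D-1}\big(\|z\|^2I-zz^{\mathrm T}\big).$$

It follows that $\mathbf E\,\mathbb E[\tilde\phi\tilde\phi^{\mathrm T}]$ is diagonal. Terms between blocks vanish because the projections are independent and $C$ is diagonal. In the present block, its entries are

$$\tilde c_j=\frac\tau D+\frac{k-1}{D-1}\Big(c_j-\frac\tau D\Big)\le p\Big(\frac\tau k+\frac1{Ld_0}\Big)\le p\,\frac{1+1/L}{d_0}.\tag{11}$$

Let $p_j,\gamma_j$ be the values for the block containing $j$. On unchanged coordinates, put $p_j=\gamma_j=1$ and $\tilde c_j=c_j$.

**Their gain.** Let $V$ have columns $V_j=\gamma_jM_j/(\tilde c_j+\lambda p_j)$. Let $\bar R$ be the direct sum of the projections, with the identity on the kept coordinates. Use $V\bar R$ as the regression operator. Then $V\bar R\tilde\phi=V\tilde\phi$ and $\mathbf E\|V\bar R\|^2=\sum_jp_j\|V_j\|^2$. Hence

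$$\mathbf EJ(\tilde\phi)\ge\sum_j\Big(2\gamma_j\langle M_j,V_j\rangle-(\tilde c_j+\lambda p_j)\|V_j\|^2\Big)=\sum_j\frac{\gamma_j^2\|M_j\|^2}{\tilde c_j+\lambda p_j}.$$

An unchanged coordinate contributes exactly as in (9). By (10) and (11), every other coordinate contributes at least $\|M_j\|^2/\beta$, and so loses at most $h_\beta(c_j)\|M_j\|^2/c_j$. By (9), the total loss is at most $\max h_\beta$. Since $J_d\ge\mathbf EJ(\tilde\phi)$, the lemma follows. $\square$

## C.3. The Upper Bound and the Limit

*Proof.* A global minimum exists by compactness and is a local minimum. Theorem 3.2 therefore gives $\Delta\le70/a^2$.

Let $\lambda\to0$. If $d\le\lambda^{-1/2}$, then $s\le\lambda^{1/4}$, and $\Delta\le1$ gives $\Delta\le(1+o(1))(1-s)^2$.

Otherwise, fix $L\ge2$. For small $\lambda$, apply Lemma C.1 with $q=\lfloor d/L^2\rfloor\ge1$ and $d_0=d-Lq\ge d(1-1/L)$. Uniformly in $d>\lambda^{-1/2}$,

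$$\kappa:=d(\beta-\lambda)\le\frac{2d\lambda}q+\Big(1+\frac2q\Big)\frac{L+1}{L-1}=\frac{L+1}{L-1}+o(1).$$

Also $\kappa\ge1$. The function $y\mapsto1-(1+y)^{-1/2}$ is concave and vanishes at zero, so

$$1-\sqrt{\lambda/\beta}=1-(1+\kappa/a)^{-1/2}\le\kappa(1-s).$$

Letting $L\to\infty$ after $\lambda\to0$, and using Appendix C.1, proves Theorem 3.3. $\square$

# D. The Proofs for Section 4

## D.1. The Proof of the Sigmoid Proposition

*Proof.* Let $p_1,\dots,p_d$ be the unit vertices of a centered regular simplex, and let $g$ be a unit vector orthogonal to them. Take $2d$ equally likely inputs $(j,\pm)$ with outputs $\eta p_j\pm\sqrt{1-\eta^2}\,g$.

Set $\phi(j,\pm)=b_j$ and $t=1/(1+d\lambda)$. The ridge solution is $Ub_j=t\eta p_j$, and the gain is $t\eta^2$. The derivative of $J$ with respect to coordinate $l$ of $\phi(j,\pm)$ is

$$\frac1d\langle Ub_l,e(j,\pm)\rangle=\frac{t(1-t)\eta^2}{d}\langle p_l,p_j\rangle .$$

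It is positive when the coordinate equals $1$, and negative when it equals $0$. Hence $\phi$ is a strict local maximum of $J$ over the cube.

For comparison, map the $+$ inputs and the $-$ inputs to the indicator vectors of two disjoint sets of $k$ coordinates. This has gain $(1-\eta^2)\frac{k/2}{k/2+\lambda}$. $\square$

## D.2. The Proof of the Semidefinite Proposition

*Proof.* Let $\Phi$ have rows $\phi_i^{\mathrm T}$. At a local maximum, there is a diagonal matrix $\Lambda$ with $A\Phi=\Lambda\Phi$, and the objective equals $\operatorname{tr}\Lambda$. For all $\dot\phi_i\perp\phi_i$,

$$\sum_{i,j}A_{ij}\langle\dot\phi_i,\dot\phi_j\rangle\le\sum_i\Lambda_i\|\dot\phi_i\|^2 .$$

Put $k=\lfloor d/2\rfloor+1$. Let $T$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $\Phi^{\mathrm T}\Phi$, and put $\tau_i=\|P_T\phi_i\|^2\le1$.

For $v\in\mathbb R^n$ and a unit vector $w\in T$, take $\dot\phi_i=v_i(w-\langle w,\phi_i\rangle\phi_i)$. Since $A\succeq0$, the left side above is at least $z_w^{\mathrm T}Az_w$, where $(z_w)_i=\langle\dot\phi_i,w\rangle$. Sum over an orthonormal basis of $T$ and use convexity. With $z_i=(k-\tau_i)v_i$, we obtain

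$$\frac1kz^{\mathrm T}Az\le\sum_i\frac{\Lambda_i}{k-\tau_i}z_i^2 .$$

The vector $z$ is arbitrary, so $A\preceq\operatorname{diag}\big(k\Lambda_i/(k-\tau_i)\big)$. In particular, $\Lambda_i\ge0$. The optimum in any dimension is at most the trace of this diagonal matrix. The gap is therefore at most

$$\frac{\sum_i\Lambda_i\tau_i}{k-1}=\frac{\operatorname{tr}(A\Phi P_T\Phi^{\mathrm T})}{k-1}\le\frac{n\operatorname{tr}A}{(k-1)(d-k+1)}=\frac{n\operatorname{tr}A}{\lfloor d^2/4\rfloor}.\qquad\square$$
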